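# The Cost of Closing Variational Bounds for Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling can turn a tree reweighted (TRW) upper bound $Z_{trw}$ into a confidence interval for the partition function $Z$, at a cost proportional to the ratio $R=Z_{trw}/Z$. We ask whether this linear cost is necessary, and show that it is not. For every pairwise model, on any graph and with any number of states, we obtain a certificate of accuracy in time $R^{\omega/3+\alpha}$ times a polynomial in the input size, where $\omega$ is the exponent of matrix multiplication and $\alpha>0$ is arbitrary. We also identify the best possible exponent of $R$, without hardness assumptions: it equals the exponent of clique detection, already for three-state models of degree three. For weighted mini-bucket bounds, the best exponent is instead that of general circuit satisfiability.

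## 1 Introduction

Probabilistic reasoning in a graphical model usually requires its partition function $Z$. Since exact computation is intractable, one looks for approximations that report their own error and improve when given more time. Convex variational methods such as TRW [22] supply a deterministic upper bound, but give little indication of how loose it is.

Liu, Fisher and Ihler [14] showed how to close the gap by sampling. The trees of the TRW bound form a mixture proposal whose importance weights never exceed $Z_{trw}$, so an empirical Bernstein inequality applies. After $n$ samples the interval has width at least of order $Z_{trw}/n$. A certificate of accuracy therefore takes on the order of $R=Z_{trw}/Z$ samples, on every instance.

This is the expected cost for a method that only evaluates the model at random points. But the TRW construction provides more: the target factors over pairs, and each component of the proposal falls apart when a few variables are fixed. We ask what the cost becomes when this structure is used. *What is the smallest exponent $\gamma$ such that a TRW bound that is off by a factor $R$ can be closed in time $R^\gamma$, up to polynomial factors?*

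We show that the answer is the clique exponent $\kappa$, the smallest number such that cliques of size $s$ in $N$-vertex graphs can be detected in time about $N^{\kappa s}$. This has three consequences.

First, $\kappa\le\omega/3<0.791$ [2], and the recently announced bound $\omega\le 9/4$ [19] gives $\kappa\le 3/4$. With the latter, our any-time upper bound falls nearly as $t^{-4/3}$ in the running time $t$ until it reaches the scale of $Z$, compared with $t^{-1}$ for importance sampling.

Second, the characterization is an equivalence. Any improvement to the clique exponent improves inference, and conversely.

Third, the saving depends on the form of the variational bound. Although [14] treats weighted mini-bucket (WMB) bounds in the same way as TRW, their exponent is that of satisfiability for arbitrary circuits.

Our results are theoretical. The polynomial factors are large, and we report no experiments.

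**Related Work.** Lou et al. [16] interleave the sampler of [14] with search that tightens the deterministic bound; their sampling cost remains linear in the resulting ratio. Chatterjee and Diaconis [5] and Block and Shetty [3] characterize the sample size needed when the target is accessed through importance weights. AND/OR sampling [7], tensor Monte Carlo [1] and product-form estimators [12] recombine partial samples into many virtual samples, as we do. We are not aware of a guarantee for any of these methods that is sublinear in $R$ on all pairwise models.

Our use of cliques follows the split-and-list method of Williams [23] and Koivisto [11], which sums a pairwise model in time about $|\mathcal X|^{\omega/3}$, where $\mathcal X$ is the joint state space. Our contribution is to replace $|\mathcal X|$ by $R$, which can be exponentially smaller. Dell et al. [6] reduce approximate clique counting to detection. Cardinal et al. [4] sample solutions of a 2-CNF formula with solution density $\beta$ in time $\beta^{-0.617}$ times a polynomial. Their exponent is better than ours, but is specific to Boolean hard constraints and the uniform proposal. We refine coarse estimates using the tree walk of Sinclair and Jerrum [21], as Liu and Yin [13] do for log-supermodular models.

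Subexponential algorithms for counting solutions of fixed-width formulas have recently been announced; see the discussion in [13]. Their cost, like that of [13], depends on the number of variables. Where they apply, they are faster than ours if $\log R$ is proportional to that number. Our lower bound shows that a general algorithm subexponential in $\log R$ would imply $\kappa=0$.

**Outline.** Section 2 gives background. Section 3 constructs the sampler and its confidence bounds, and Section 4 proves the matching lower bound. Section 5 treats higher order models and WMB, and Section 6 concludes.

## 2 Background

### 2.1 Graphical Models

Let $x=[x_1,\dots,x_d]$ be a discrete vector with at most $Q$ states per variable. A pairwise model is
$$p(x)=\frac{f(x)}{Z},\qquad f(x)=\prod_k\psi_k(x_k)\prod_{(kl)\in E}\psi_{kl}(x_k,x_l),\qquad Z=\sum_x f(x).$$
All tables and mixture weights are nonnegative rationals, and $\Lambda$ denotes the total bit length of the input. The degree of a polynomial written $\mathrm{poly}(\cdot)$ may depend on parameters that are declared fixed. We assume $Z>0$ for the input model, but allow $Z=0$ after conditioning.

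### 2.2 Tree Reweighted Importance Sampling

A TRW decomposition [22] consists of $m$ tree structured distributions $p^T$ and weights $\rho^T>0$ summing to one, such that
$$f(x)=Z_{trw}\prod_T p^T(x)^{\rho^T}. \tag{1}$$
We treat a forest as a tree with some vacuous edges. As observed in [14], the AM-GM inequality gives
$$f(x)\le B\,q(x)\quad\text{for all }x,\qquad\text{where } q(x)=\sum_T\rho^Tp^T(x), \tag{2}$$
for any $B\ge Z_{trw}$. We take a rational $B\in[Z_{trw},2Z_{trw}]$. Our algorithm uses only (2), so the decomposition need not be optimized.

We also need the empirical Bernstein inequality [17]. Suppose $n\ge 2$ i.i.d. variables in $[0,1]$ have sample mean $\hat v$ and unbiased sample variance $\widehat{\mathrm{var}}$. Then their expectation is at most $\hat v+\Delta$ with probability at least $1-\delta$, and likewise at least $\hat v-\Delta$, where
$$\Delta=\sqrt{\frac{2\,\widehat{\mathrm{var}}\,\log(2/\delta)}{n}}+\frac{7\log(2/\delta)}{3(n-1)}. \tag{3}$$

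### 2.3 Gap Exponents and Clique Detection

Consider a family of models, each supplied with a variational decomposition giving an upper bound $Z_{up}$. Its *gap exponent* is the infimum of the $\gamma$ for which some randomized algorithm, with probability at least $2/3$, halts within $(Z_{up}/Z)^\gamma\,\mathrm{poly}(\Lambda)$ steps and returns $Z$ within a factor of two. We write $\gamma_{trw}$ for the gap exponent of pairwise models with decompositions (1). The method of [14] gives $\gamma_{trw}\le1$.

For $s\ge3$, let $c_s$ be the infimum of the $c$ for which a bounded-error algorithm detects $s$-cliques in time $O(N^c)$, given an $N\times N$ adjacency matrix. Reading the input forces $c_s\ge2$. The *clique exponent* is
$$\kappa=\inf_{s\ge3}\ c_s/s .$$
Triangles can be detected by matrix multiplication [10], so $\kappa\le\omega/3$. The standard algorithm for larger cliques [18] gives the same ratio.

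## 3 Tree Reweighted Sampling via Clique Detection

Suppose we could split the variables into $s$ groups that are independent under a tree proposal, with each group responsible for a factor $R^{1/s}$ of the importance ratio. We could then draw $R^{1/s}$ samples per group and expect a typical configuration of the target among the $R$ combinations. Since $f$ is pairwise, finding a combination of large weight is a clique problem.

There are two obstacles. The right split is unknown, and it varies between configurations, so that no single split need account for most of the mass. We show that polynomially many candidate splits suffice to estimate $Z$ within a polynomial factor. We then remove this factor by a random walk.

### 3.1 Coarse Estimates

**Proposition 3.1.** *Fix $s\ge3$ and $\alpha>0$. Given a pairwise model $f$, a tree distribution $\mu$ and integers $R,m\ge1$, one can compute a random $Y\ge0$ and a deterministic $A=\mathrm{poly}(\Lambda,m,\log R)$, $A\ge 1$, such that with probability at least $3/4$:*

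*i) $Y\le AZ$.*

*ii) If $Z>0$ and the set $\{x:p(x)\le R\mu(x)\}$ has probability at least $1/m$ under $p$, then $Y\ge Z/A$.*

*The computation makes polynomially many $s$-clique tests on graphs with $R^{1/s+\alpha}\,\mathrm{poly}(\Lambda,m)$ vertices, and spends polynomial time per adjacency entry.*

*Proof.* Root the tree and number its vertices $1,\dots,d$ in depth-first preorder, so that the descendants of each vertex, together with that vertex, form an interval. Write $\mu(x)=\prod_k\mu_k(x_k|x_{\mathrm{pa}(k)})$. We generate $x_k$ from its parent's value and an independent uniform *seed* by inverting the conditional distribution function. Seeds can therefore be drawn before the parent's value is known. Set
$$J=\lceil2/\alpha\rceil,\quad L=12J,\quad D=2(d^2+dQ),\quad \tau=(DmR)^{1/J},$$
$$C=\big((2D)^LmR\big)^{1/s}(2D\tau)^2\le R^{1/s+\alpha}\,\mathrm{poly}(\Lambda,m).$$

*Step 1: plans and scores.* A *plan* partitions $\{1,\dots,d\}$ into at most $L$ intervals of two kinds. A *clamped* interval is a single vertex with a prescribed value. A *free* interval $I$ has a color in $\{1,\dots,s\}$ and a list size $N_I\in\{1,2,4,\dots\}$. We require:

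(a) the parent of a free vertex, if it has one, is clamped or has the same color;

(b) for each color, the product of its list sizes is at most $C$.

Since $L$ is constant, the number $P$ of plans is polynomial in $\Lambda,m,\log R$, and we can enumerate them.

A *trial* of a plan draws, independently for each free interval $I$, a list of $N_I$ independent seed vectors indexed by $I$. A *selection* picks one entry from each list. Together with the clamped values, it determines a configuration $x$, to which we assign
$$\mathrm{score}(x)=\frac{f(x)}{\prod_{k\text{ free}}\mu_k(x_k|x_{\mathrm{pa}(k)})\ \prod_{I\text{ free}}N_I}. \tag{4}$$
A fixed selection produces each $x$ that agrees with the clamped values with probability $\prod_{k\text{ free}}\mu_k(x_k|x_{\mathrm{pa}(k)})$. The sum of the scores over all selections thus has expectation at most $Z$, and so does the largest score.

We approximate the largest score by clique tests. Let $a_i$ denote the part of a selection that has color $i$. By (b), it takes at most $C$ values. By (a), it determines all variables of color $i$ and their terms in the denominator of (4). Each factor of $f$ involves at most two colors, so the score can be written as $\prod_{i<j}M_{ij}(a_i,a_j)$, with unary and constant terms absorbed into the matrices $M_{ij}$.

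The logarithms of the nonzero entries are polynomially bounded in absolute value. For each integer vector $(e_{ij})_{i<j}$ in this range, form the $s$-partite graph that joins $a_i$ to $a_j$ when $M_{ij}(a_i,a_j)\ge2^{e_{ij}}$, and test it for an $s$-clique. There are polynomially many tests. Take the largest $\prod_{i<j}2^{e_{ij}}$ among the successful ones, or zero if none succeeds. This approximates the largest score from below, within a factor $2^{\binom s2}$.

*Step 2: a typical configuration has a suitable plan.* Assume the hypothesis of ii), and let $\pi$ be $p$ conditioned on $\{p\le R\mu\}$. On the support of $\pi$,
$$\pi(x)\le mR\,\mu(x),\qquad f(x)\ge Z\pi(x)/m. \tag{5}$$
For $x$ in this support and an interval $I$, define
$$\ell_I(x)=\prod_{k\in I}\frac{\pi(x_k|x_1,\dots,x_{k-1})}{\mu_k(x_k|x_{\mathrm{pa}(k)})},\qquad \ell_\emptyset=1 .$$
Call $x$ *regular* if $\ell_I(x)\ge1/D$ for every interval $I$, and $\pi(x_k|x_1,\dots,x_{k-1})\ge1/D$ for every $k$. Conditioning on the variables before $I$ shows that $\mathbb E_\pi[1/\ell_I]\le1$. By Markov's inequality and a union bound, the first requirement fails with probability at most $d^2/D$. The second fails with probability at most $dQ/D$. Hence regular configurations have $\pi$-probability at least $1/2$.

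Fix a regular $x$. Scan the vertices in order. Whenever the current run $[a,b]$ first satisfies $\ell_{[a,b]}>\tau$, mark $b$ and start a new run at $b+1$. By (5) and regularity, $\ell_{[1,b]}\le DmR=\tau^J$ for every $b$, so there are fewer than $J$ marks. An interval $I=[i,j]$ with no mark lies in a single run, starting at some $a$. Therefore
$$\ell_I=\ell_{[a,j]}/\ell_{[a,i-1]}\le D\tau. \tag{6}$$

Let $S$ be the closure of the marks and the root under lowest common ancestors, so that $|S|\le2J$. Clamp each vertex of $S$ to its value in $x$. Consider a component of the tree after deleting $S$. At most one vertex of $S$ has its parent in this component, since the lowest common ancestor of two such vertices would lie in both the component and $S$. The component is therefore a full subtree, or a full subtree with one full subtree removed.

There are at most $|S|$ components of the second type, and each consists of at most two intervals. Make these intervals free. Together with the clamped vertices, which include vertex 1, they leave at most $3|S|$ gaps in $\{1,\dots,d\}$. Each gap is a union of whole components of the first type, and we make it a free interval too. This gives at most $6|S|\le L$ intervals.

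For a free interval, let $N_I$ be the least power of two that is at least $\max(1,\ell_I)$. By regularity and (6),
$$\ell_I\le N_I\le2D\ell_I,\qquad N_I\le2D\tau. \tag{7}$$
Clamped intervals also satisfy $2D\ell_I\ge1$, so
$$\prod_{I\text{ free}}N_I\le(2D)^L\ell_{[1,d]}\le(2D)^LmR. \tag{8}$$

It remains to choose the colors. Treat each gap, and each component of the second type, as one unit. By (7), the list sizes in a unit have product at most $(2D\tau)^2$. Assign the units one at a time to a color whose current product is smallest. That smallest product never exceeds the $s$-th root of the bound in (8), which proves (b). Every component lies in one unit, which proves (a).

Finally, (5), (7) and regularity show that under this plan
$$\mathrm{score}(x)\ \ge\ \frac Zm\prod_{k\in S}\pi(x_k|x_1,\dots,x_{k-1})\prod_{I\text{ free}}\frac{\ell_I}{N_I}\ \ge\ \frac{Z}{m(2D)^L}. \tag{9}$$

*Step 3: the lists contain such a configuration.* Some plan is assigned in Step 2 to a set $\mathcal E$ of regular configurations with $\pi(\mathcal E)\ge1/(2P)$. We claim that a trial of this plan contains a selection producing a member of $\mathcal E$ with probability at least $2^{-L}\pi(\mathcal E)$.

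For the analysis only, we search the lists by rejection sampling, as in [8]. Process the intervals from left to right, and let $y$ be the prefix built so far. At a clamped vertex, append the prescribed value, and give up if the new prefix has $\pi$-probability zero. At a free interval $I$, the list yields $N_I$ independent draws from $\mu(x_I|y)$. Accept a draw $a$ with probability
$$\frac{\pi(a|y)}{N_I\,\mu(a|y)}$$
if this number is at most one, and reject it otherwise. Append the first accepted draw, or give up if there is none.

Each draw is accepted with total probability at most $1/N_I$. An eligible value $a$ is therefore appended with probability at least
$$\sum_{j=0}^{N_I-1}\Big(1-\frac1{N_I}\Big)^j\,\frac{\pi(a|y)}{N_I}\ \ge\ \frac12\,\pi(a|y).$$
Every $x\in\mathcal E$ agrees with the clamped values, and is eligible at each free interval by (7). It is thus produced with probability at least $2^{-L}\pi(x)$. Summing over $\mathcal E$ proves the claim.

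*Step 4: the estimator.* Run $K=6\cdot2^LP$ independent trials of every plan, and let $Y$ be the largest value obtained in Step 1. Repeat the clique tests enough times that all are correct with probability at least $15/16$. By Markov's inequality, all scores are at most $16KPZ$ with probability at least $15/16$. Under the hypothesis of ii), Step 3 shows that some score satisfies (9) with probability at least $1-e^{-3}>15/16$. The proposition follows with $A=\max\{16KP,\ 2^{\binom s2}m(2D)^L\}$. ∎

Proposition 3.1 does not require a variational upper bound. If $\mathrm{KL}(p\|\mu)\le h$, then $\mathbb E_p[(\log(p/\mu))_+]\le h+1$, so Markov's inequality gives the hypothesis of ii) with $R=\lceil e^{h+2}\rceil$ and $m=\lceil h+2\rceil$. Any tree proposal therefore yields a probabilistic lower bound $Y/A$, tight within a polynomial factor, at a cost of roughly $e^{\kappa h}$. Ordinary importance sampling typically needs about $e^{\mathrm{KL}(p\|\mu)}$ samples [5].

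### 3.2 Sampling a Defensive Mixture

To refine the estimate, we apply Proposition 3.1 to conditioned models. Their ratios can be far larger than that of the original model. We avoid this difficulty by mixing the target with the proposal, in the manner of defensive importance sampling [9]. For a *resolution* $0<z\le B$, define
$$p_z(x)=\frac{f(x)+z\,q(x)}{Z+z}. \tag{10}$$
If a conditioned model has ratio larger than $B/z$, its mass in (10) is dominated by the term $zq$, which we can sum exactly.

**Proposition 3.2.** *Fix $\alpha>0$. Given a pairwise model satisfying (2), a rational $z\in(0,B]$ and $\eta\in(0,1)$, one can sample from $p_z$ within total variation distance $\eta$ in time*
$$(B/z)^{\kappa+\alpha}\,\mathrm{poly}(\Lambda,\log(1/\eta)).$$

*Proof.* For a prefix $y=[x_1,\dots,x_k]$ in any fixed variable order, let $Z(y)$ and $q(y)$ be the sums of $f$ and $q$ over its extensions. Put $F(y)=Z(y)+zq(y)$. We can compute $q(y)$ by belief propagation on each tree. We discard prefixes with $q(y)=0$, since they have $F(y)=0$.

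*Estimating $F(y)$.* After fixing $y$, the model is still pairwise. It is bounded by $Bq(y)\,q(\cdot|y)$, where $q(\cdot|y)$ is a mixture of at most $m$ forest distributions. Let $R=\lceil B/z\rceil$. If $Z(y)\ge zq(y)$, then $p(\cdot|y)\le R\,q(\cdot|y)$. A mixture is pointwise at most its largest component, so one of the components satisfies the hypothesis of Proposition 3.1 ii).

Apply that proposition to every component, amplify each result by taking a median, and let $Y(y)$ be the maximum. We may use a common $A$ for all prefixes. With failure probability exponentially small in the number of repetitions, $Y(y)\le AZ(y)$, and $Y(y)\ge Z(y)/A$ whenever $Z(y)\ge zq(y)$. Set $a(y)=2A\,(Y(y)+zq(y))$. Considering the cases $Z(y)\ge zq(y)$ and $Z(y)<zq(y)$ separately gives
$$F(y)\le a(y)\le A'F(y),\qquad A'=2A^2. \tag{11}$$
For complete configurations we use the exact value $a(x)=F(x)$.

Choose $s$ with $c_s/s<\kappa+\alpha/2$, and take the slack in Proposition 3.1 small enough. Each repetition then costs $(B/z)^{\kappa+\alpha}\,\mathrm{poly}(\Lambda)$. Since $c_s\ge2$, this includes the time to build the graphs.

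*The walk.* We use the construction of Sinclair and Jerrum [21] and include its short analysis. Suppose first that (11) holds everywhere. On the tree of prefixes, give the edge from $y$ to its parent the weight $a(y)$, and run the lazy weighted random walk. Its stationary law $\nu$ is proportional to weighted degree.

The values $F(y)$ on each level sum to $Z+z$, so the total degree $W$ is at most $2dA'(Z+z)$. The root and the set of leaves therefore each have stationary probability at least $1/(2dA')$. Conditioned on the leaves, $\nu$ is exactly $p_z$.

In the same way, the subtree rooted at $y$ has total degree at most $2dA'F(y)\le2dA'a(y)$. For a function $g$ on prefixes, let $\nabla_yg$ be its increment along the edge above $y$. Applying Cauchy–Schwarz along paths from the root gives
$$\mathrm{var}_\nu(g)\le\sum_y\nu(y)\big(g(y)-g(\mathrm{root})\big)^2\le\frac{2d^2A'}{W}\sum_{y\ne \mathrm{root}}a(y)(\nabla_yg)^2 .$$
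The Dirichlet form of the lazy walk is $\sum_ya(y)(\nabla_yg)^2/(2W)$, so its spectral gap is at least $1/(4d^2A')$.

Run the walk from the root for $O(d^2A'\log(dA'/\eta))$ steps, and restart if it does not end at a leaf. Allow $O(dA'\log(2/\eta))$ attempts, and return a draw from $q$ if all fail. The output is within $\eta/2$ of $p_z$.

The algorithm computes each $a(y)$ with fresh randomness when first needed, and stores it. Only polynomially many values are inspected, so polynomially many repetitions make all of them satisfy (11) with probability at least $1-\eta/2$. On that event, the run agrees with one in which every faulty estimate is replaced by $F(y)$, and the analysis above applies to the latter. ∎

**Confidence Bounds.** The statistic $v(x)=f(x)/(f(x)+zq(x))$ lies in $[0,1]$, and
$$\mathbb E_{p_z}[v]=\frac Z{Z+z}.$$
We can therefore apply (3) and solve for $Z$. Let $\phi(u)=u/(1-u)$ on $[0,1)$, extended by $0$ for $u<0$ and by $+\infty$ for $u\ge1$.

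**Corollary 3.3.** *i) Draw $n$ independent samples using Proposition 3.2 with $\eta=\delta/n$, and compute $\hat v$ and $\Delta$ from their values $v(x)$. Then $\hat Z_+=z\,\phi(\hat v+\Delta)$ and $\hat Z_-=z\,\phi(\hat v-\Delta)$ satisfy*
$$\Pr(Z\le\hat Z_+)\ge1-2\delta,\qquad \Pr(\hat Z_-\le Z)\ge1-2\delta .$$

*ii) Fix $\alpha>0$. For $\epsilon,\delta\in(0,1/2)$, there is an algorithm that, with probability at least $1-\delta$, returns $Z$ within relative error $\epsilon$ in time*
$$(B/Z)^{\kappa+\alpha}\,\epsilon^{-2}\,\mathrm{poly}\big(\Lambda,\log(1/(\epsilon\delta))\big).$$
*It needs no prior estimate of $Z$.*

*Proof.* i) The samples can be coupled to exact ones except with probability $n\eta=\delta$. Apply (3) and the monotonicity of $\phi$.

ii) For $j=0,1,\dots$, set $z=2^{-j}B$ and estimate $Z/(Z+z)$ within $1/12$, with failure probability $\delta/(2(j+2)^2)$. Stop when the estimate is at least $1/3$. Suppose all these estimates are accurate. Stopping implies $Z/(Z+z)\ge1/4$, so $z\le3Z$. If $j=0$, then $z=B\ge Z$. Otherwise, not stopping at the previous stage implies $Z/(Z+2z)<5/12$, so $z>0.7Z$. The same inequality shows that the search cannot continue below this resolution.

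At the final resolution, $\mathbb E[v]\in[1/4,10/17]$. By Hoeffding's inequality, $O(\epsilon^{-2}\log(1/\delta))$ fresh samples make $z\,\phi(\hat v)$ accurate to relative error $\epsilon$, with failure probability $\delta/2$. Proposition 3.2 gives the running time. ∎

The resolution $z$ takes the place that $Z_{trw}$ has in the interval of [14]. For $n$ a large enough multiple of $\log(2/\delta)$, we have $\Delta\le1/12$. If $z\ge Z$, then with probability at least $1-2\delta$ we have $\hat v+\Delta\le2/3$, and so $\hat Z_+\le2z$. Halving $z$ repeatedly thus gives an any-time upper bound which, after time $t$, is of order
$$Z+Z_{trw}\,\big(t/\mathrm{poly}\big)^{-1/(\kappa+\alpha)} .$$
Once $z$ is comparable to $Z$, accepting a sample with probability $v(x)$ also gives approximate samples from $p$ at the same cost.

## 4 A Matching Lower Bound

We now show that clique detection cannot be avoided. A chain of three-state variables can point to one of $N$ positions while having only $N$ valid configurations. Constraints between the pointers can then be placed in a second tree of small weight, where they barely affect the TRW bound.

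**Theorem 4.1.** *$\gamma_{trw}=\kappa$. The gap exponent remains $\kappa$ for models with three states, maximum degree three, strictly positive factors and a decomposition (1) into two trees.*

*Proof.* Corollary 3.3 gives $\gamma_{trw}\le\kappa$. For the converse, let $H$ be a graph on $\{1,\dots,N\}$, and fix $s\ge3$.

For each $i\le s$, create a chain $x_{i,1},\dots,x_{i,N}$ with states $\{\mathsf L,\mathsf X,\mathsf R\}$. Allow only the consecutive pairs $\mathsf{LL},\mathsf{LX},\mathsf{XR},\mathsf{RR}$, and require $x_{i,1}\ne\mathsf R$ and $x_{i,N}\ne\mathsf L$. The valid configurations of a chain are exactly $\mathsf L^{a-1}\mathsf X\mathsf R^{N-a}$ for $1\le a\le N$.

For $i<j$ and each pair $(a,b)$ that is not an edge of $H$, including $a=b$, forbid $x_{i,a}=x_{j,b}=\mathsf X$. Impose each such prohibition on private copies of its two variables. The copies of a variable form a path attached to it, with equality constraints along the path.

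The resulting graph has degree at most three and $d=O(s^2N^2)$ vertices. The chains and copy paths form a forest $T_0$, and the prohibitions form a matching $T_1$. All constraints can be satisfied if and only if $H$ has an $s$-clique.

Define $f$ by charging a factor $2^{-4(d-1)}$ for each violated constraint. If there is a clique, then $Z\ge1$. Otherwise $Z\le3^d2^{-4(d-1)}\le1/8$.

Give $T_0$ weight $1-1/d$, and let it charge $2^{-4d}$ for each violation of its constraints, including the unary ones. Give $T_1$ weight $1/d$, and let it charge $2^{-4d(d-1)}$ for each violated prohibition. The weighted geometric mean of these two models is $f$. Their partition functions are at most $N^s+1$ and $3^d$, so
$$Z_{trw}\le(N^s+1)^{1-1/d}\,(3^d)^{1/d}\le3(N^s+1).$$
For fixed $s$, the input length is $N^{O(1)}$, with an exponent independent of $s$.

Suppose an algorithm achieves exponent $\gamma$ on these instances. Run it for the time it is allowed when $Z_{trw}/Z=3(N^s+1)$, and report a clique if it returns a value at least $1/2$. If a clique exists, this happens with probability at least $2/3$. If none exists, then with probability at least $2/3$ the untruncated run returns at most $1/4$, so no clique is reported.

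Hence $c_s\le\gamma s+O(1)$, with a constant independent of $s$. Letting $s\to\infty$ gives $\kappa\le\gamma$. ∎

Optimizing over trees, weights and parameters can only decrease $Z_{trw}$. The lower bound therefore also applies when running time is measured against the tightest TRW bound.

## 5 Higher Order and Weighted Mini-bucket Bounds

There are two usual ways to move beyond trees. They lead to the same importance weight bound, but their gap exponents are governed by different problems.

**Junction Trees.** The first is to let each $p^T$ in (1) be a junction tree model, given by its clique tables. For fixed $r\ge2$, define $\kappa_r$ as we defined $\kappa$, using the detection of $s$-vertex hypercliques in $r$-uniform hypergraphs, with $s>r$. Thus $\kappa_2=\kappa$.

**Proposition 5.1.** *For models with factors of arity at most $r$ and decompositions (1) into junction trees, the gap exponent is $\kappa_r$. Corollary 3.3 holds with $\kappa_r$ in place of $\kappa$.*

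*Proof.* Proposition 3.1 is applied to one component at a time. Regard that component's cliques as variables, so that it becomes a tree distribution. Read each original variable from one fixed clique containing it, and multiply $f$ by consistency indicators along the junction tree. This preserves $Z$ and the bound $r$ on the arity.

The score (4) is now a product of terms involving at most $r$ colors each. Thresholding these terms gives hyperclique tests, and the rest of Proposition 3.1 is unchanged. Conditioning preserves junction tree form, so Proposition 3.2 and Corollary 3.3 follow as before.

For the converse, use the construction of Theorem 4.1 with an $r$-ary prohibition for every choice of $r$ chains and every tuple of positions that is not a hyperedge. The prohibitions act on disjoint sets of copies, so they form a single junction forest. The bound on $Z_{trw}$ is the same, and the input length is $N^{O(r)}$. ∎

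In particular, using larger regions on a pairwise model keeps the exponent at $\kappa$. A recent preprint [20] reports an algorithm for 4-vertex hypercliques in 3-uniform hypergraphs with exponent below four, which would give $\kappa_3<1$. Taking $q$ uniform would then settle, for nearly uniform sampling, the question of Cardinal et al. [4] whether 3-CNF solutions of density $\beta$ can be sampled in time $\beta^{-\gamma}\,\mathrm{poly}(\Lambda)$ with $\gamma<1$.

**Weighted Mini-buckets.** The second way is WMB [15]. The sampler of [14] uses the representation
$$f(x)=Z_{wmb}\prod_k\prod_l b_{kl}(x_k|x_{\mathrm{pa}_l(k)})^{\rho_{kl}},\qquad\sum_l\rho_{kl}=1. \tag{12}$$
Here each $b_{kl}$ is a conditional distribution with at most *ibound* parents, all preceding $k$ in the sampling order. The proposal $q(x)=\prod_k\sum_l\rho_{kl}b_{kl}(x_k|x_{\mathrm{pa}_l(k)})$ satisfies $f\le Z_{wmb}\,q$.

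When *ibound* $=1$, (12) is an instance of (1). Indeed, use one shared uniform number to choose an index $l$ with probability $\rho_{kl}$ at every $k$. This produces polynomially many forest distributions, whose weighted geometric mean is the product in (12). The exponent is then at most $\kappa$.

With two parents, however, the proposal can simulate a circuit. Let $\kappa_{circ}$ be the infimum of the $\gamma$ for which a bounded-error algorithm decides satisfiability of Boolean circuits with $v$ inputs and size $S$ in time $2^{\gamma v}\,\mathrm{poly}(S)$.

**Proposition 5.2.** *For every fixed ibound $\ge2$, the gap exponent of models with representations (12) is $\kappa_{circ}$. This remains true for pairwise models with four states.*

*Proof.* For the upper bound, follow Proposition 3.1 with $\mu=q$ and $m=1$, numbering the variables in sampling order. Drop the colors. In place of (a) and (b), require $N_I\le2D\tau$ and $\prod_IN_I\le(2D)^LR$. In Step 2, clamp only the marks and make the gaps between them free. Inequalities (5)–(9), the bound on the expected score, and Step 3 use only the sequential form of $\mu$, so they still hold.

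Whether some score exceeds a given power of two is now a circuit satisfiability question. The circuit reads one index per list, looks up the seeds, generates $x$ and evaluates (4). It has at most $\log_2R+O(\log\Lambda)$ inputs and size $R^{1/J}\,\mathrm{poly}(\Lambda,\log R)$. An algorithm running in time $2^{\gamma v}S^c$ therefore gives a coarse estimate in time $R^{\gamma+c/J}\,\mathrm{poly}(\Lambda,\log R)$.

Prefix probabilities under $q$ are explicit products, and conditioning on a prefix preserves its sequential form. Thus Proposition 3.2 and Corollary 3.3 apply. Since $J$ is arbitrary, the gap exponent is at most $\kappa_{circ}$.

For the converse, take a circuit. Add three unused inputs, and then modify the circuit to accept the all-zero input as well. The result has $v$ inputs, say. It has exactly one solution if the original circuit is unsatisfiable, and at least eight otherwise. We may assume that every gate has two incoming wires.

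Give each input a uniform binary variable. Give each gate a variable in $\{0,1\}^2$ that must equal the values on its incoming wires; the gate's output is a function of this variable. The indicator of this requirement is a conditional distribution with at most two parents, and it is also a product of two pairwise factors. Finally, add a binary variable $o$ with two mini-buckets of weight $1/2$, namely $\mathbb 1\{o=\text{circuit output}\}$ and $\mathbb 1\{o=1\}$.

With $Z_{wmb}=2^v$, equation (12) defines a pairwise model that is the indicator of accepting computations. Thus $Z$ is the number of solutions, and $Z_{wmb}/Z\le2^v$. An estimate within a factor of two distinguishes $Z=1$ from $Z\ge8$. Any algorithm with exponent $\gamma$ therefore decides satisfiability in time $2^{\gamma v}\,\mathrm{poly}(S)$. ∎

The linear cost of WMB importance sampling can thus be improved by a power of $R$, for all representations (12), exactly when exhaustive search for general circuits can be improved by an exponential factor. To our knowledge, no such algorithm is known.

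## 6 Conclusion

We have shown that a TRW bound can be turned into a certificate of accuracy at a cost sublinear in its ratio to the partition function. The optimal exponent is that of clique detection for pairwise models, hyperclique detection for higher order factors, and circuit satisfiability for weighted mini-bucket representations. Two questions remain open. Our lower bound needs three states to mark a position on a chain, so binary models may have a smaller exponent. It would also be useful to learn good splits from samples, in place of the enumeration that accounts for much of our polynomial overhead.
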